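# The Number of Bol-loops of Odd Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove an asymptotic formula, as $n\to\infty$, for the number of Bol-loops of order $p^n$, uniformly in the odd prime $p$. This number is $p^{\frac{9}{256}n^4+\frac{9}{128}n^3+O(n^2)}$, and almost all of these loops are central extensions of one elementary abelian group by another. For every odd $N=\prod p^{n_p}$ we show that the logarithm of the number of Bol-loops of order $N$ is $\frac{9}{256}\sum n_p^4\log p+O\big((\sum n_p)^2\log N\big)$.

**Key words:** Bol-loop; Bruck-loop; enumeration; $p$-group; involutory automorphism.

**2020 Mathematics Subject Classification:** 20N05, 20D15, 20D60

## 1 Introduction

By a theorem of Burn [2], Bol-loops of order $p$ or $p^2$ are groups. Further classifications cover the Bol-loops of order $pq$ [10] and of order 27 [8], and the Bruck-loops of order $3^n$ with $n\le5$ [16].

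Wagner and Wopperer [18] construct Bol-loops of order $3\cdot2^n$ and set out to count them for all $n$. Their loops include $C_3\times C_2^n$ with $(a,u)(b,v)=(ab^{\Psi(u)},uv)$, where $\Psi\colon C_2^n\to\{\pm1\}$ is any map with $\Psi(1)=1$. An isomorphism onto a given loop is determined by the images of $n+1$ generators, and it determines $\Psi$. So there are at least $2^{2^n-1}/(3\cdot2^n)^{n+1}$ classes, for large $n$ far more than the $2^n-1$ stated in [18, Corollary 2]. The number of Bol-loops can therefore grow exponentially with the order. In this article we show that this cannot happen for odd orders, and we determine the true growth.

A loop is a (left) *Bol-loop* if $x(y(xz))=(x(yx))z$ holds. It is a *Bruck-loop* if, in addition, inversion is an automorphism. Let $\mathrm{Bol}(N)$ and $\mathrm{Bruck}(N)$ be the numbers of isomorphism classes of order $N$. Throughout, $p$ is an odd prime, $c$ denotes positive absolute constants, and all implied constants are absolute. Theorem 1 states that for large $n$

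$$\mathrm{Bol}(p^n)=\big(1+O(p^{-cn^3})\big)\sum_{r+s=n}\frac{p^{\,s\,r(r+1)(2r+1)/6}}{|GL_r(p)|\,|GL_s(p)|}. \tag{1}$$

Theorem 2 estimates $\log\mathrm{Bol}(N)$ for all odd $N$. No nilpotency or solvability of the loops is assumed. This matters, because a Bol-loop of order 27 can have trivial centre [4] and there are non-associative simple Bol-loops of odd order [13].

For groups, the corresponding estimates are due to Higman [9], Sims [15] and Pyber [14]. Sharp results for prime powers were obtained recently by Li and Qiao [12] and by Su and Xia [17]. We know of no earlier result of this kind for Bol-loops of odd order. Our lower bound follows Higman's method, and Lemma 4(b) adapts Sims's idea of a small generating subspace. The passage from loops to groups goes back to Glauberman [5] and to Foguel, Kinyon and Phillips [4]. These groups can be much larger than the loops, so the known enumeration theorems for groups do not give our bounds.

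## 2 Bol-loops and groups of odd order

Let $X$ be a group of odd order with an automorphism $\tau$ such that $\tau^2=1$. By the Feit–Thompson theorem $X$ is solvable. Write $X^-$ for the set of elements inverted by $\tau$, and call $\kappa(X)=|X^-|$ the *size* of $X$.

**Remark 1** We use the following standard facts on coprime action [7, §§6.2, 10.4].

- We have $\kappa(X)=|X:C_X(\tau)|$, and $\langle X^-\rangle=[X,\tau]$ is normal in $X$.
- If $Y$ is a $\tau$-invariant subgroup, then $\kappa(Y)$ divides $\kappa(X)$.
- If $Y$ is also normal, then $X^-$ maps onto $(X/Y)^-$ and $\kappa(X)=\kappa(Y)\kappa(X/Y)$.
- There are $\tau$-invariant Sylow $p$-subgroups, and their size is the $p$-part of $\kappa(X)$.

A *pair* is such a group $G$, together with $\tau$, for which $G=\langle G^-\rangle$. We write $E=G\langle\tau\rangle$ for the semidirect product of order $2|G|$. Its involutions form the single class $G^-\tau$, which generates $E$. Hence a normal subgroup of $E$ centralised by $\tau$ is central.

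Let $\Omega(N)$ be the number of prime factors of $N$, counted with multiplicity. By Remark 1, a pair of size $N$ is generated by $\Omega(N)$ inverted elements. A *layer* of $G$ is a subgroup $U\le G$ which is minimal subject to being normal in $E$ and not centralised by $\tau$.

**Lemma 1** *Let $G$ be a pair generated by $d$ inverted elements.*

*(a) If $U$ is a layer, then $U=[U,E]$, the group $M=U/(U\cap Z(E))$ is a chief factor of $E$, and $|U'|$ divides $|M|$. Moreover $U$ has prime power order.*

*(b) $|G|$ divides $\kappa(G)^{2d+2}$.*

**Proof** Every normal subgroup of $E$ properly contained in $U$ is central, and $[U,E]$ contains $U^-$. This gives the first two assertions. Commutation induces a surjection from the coinvariants $(M\otimes M)_E$ onto $U'$. The dual of $(M\otimes M)_E$ is $\operatorname{Hom}_E(M,M^*)$, which has at most $|M|$ elements because $M$ is irreducible.

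The group $E$ is generated by $d+1$ involutions $t_i$. So $U/U'$ is the product of the groups $[U/U',t_i]$, each of order $\kappa(U)=\kappa(M)$. Hence $|U|$ divides $\kappa(U)^{2d+2}$, which is a prime power. Now (b) follows by induction on $|G|$. □

A *cover* of $G$ is a pair of the same size with a $\tau$-equivariant epimorphism onto $G$. This map is bijective on inverted elements, and its kernel is fixed by $\tau$ and central. A pair is *maximal* if it has no proper cover.

**Lemma 2** *Let $G$ be a pair of size $N$.*

*(a) $G$ has a maximal cover, unique up to isomorphism over $G$.*

*(b) If $G$ is maximal and $U$ is a layer, then $G/U$ is maximal.*

*(c) $|H^2(E,\mathbb F_p)|$ divides $N^{2\Omega(N)+2}$.*

**Proof** (a) The orders of the covers are bounded by Lemma 1. The inverted elements in the fibre product of two covers generate a cover of both.

(b) Let $X$ cover $G/U$. The inverted elements of $G\times_{G/U}X$ generate a cover of $G$, which must be the graph of an epimorphism $G\to X$. The image of $U$ is central in $X\langle\tau\rangle$. It is therefore trivial, because $U=[U,E]$.

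(c) Let $\widetilde E$ be the central extension of $E$ by $Z=\mathbb F_p^h$ defined by a basis of $H^2(E,\mathbb F_p)$. Lift $\tau$ to an involution, and let $\widetilde G$ be the preimage of $G$. Then $[\widetilde G,\tau]$ covers $G$. It contains $Z$, since otherwise the extension would split modulo a hyperplane of $Z$. Now apply Lemma 1. □

Let $H\le G$, and suppose that the permutations induced by $G^-$ on $G/H$ form a sharply transitive set. They are then the left translations of a loop $Q(G,H)$ with neutral element $H$. This is a Bol-loop, since $xyx\in G^-$ for $x,y\in G^-$.

**Proposition 1** *Every Bol-loop $Q$ of odd order $N$ is isomorphic to $Q(G,H)$ for a maximal pair $G$ of size $N$ and a subgroup $H$ of index $N$. For a Bruck-loop one can take $H=C_G(\tau)$.*

**Proof** Let $\lambda_x$ be the left translation by $x$. Put $K=\{(\lambda_x,\lambda_x^{-1}):x\in Q\}$ and $G=\langle K\rangle$, and let $\tau$ exchange the coordinates. Since $\lambda_x^{-1}=\lambda_{x^{-1}}$ and $\lambda_x\lambda_y\lambda_x=\lambda_{x(yx)}$, the set $K\tau$ is a normal set of involutions generating $G\langle\tau\rangle$.

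For $t,t'\in K\tau$, every power of $tt'$ has the form $t''t'$ with $t''\in K\tau$. Its first coordinate is some $\lambda_x\lambda_y^{-1}$, which has a fixed point only if $x=y$. So $\langle tt'\rangle$ acts semiregularly on $Q$ and has odd order. Thus $\tau$ commutes with none of its other conjugates.

By Glauberman's $Z^*$-theorem [6], $\tau$ is central modulo the largest normal subgroup of odd order. Hence $|G|$ is odd and $K=G^-$. Let $H$ be the stabiliser of $1$ in the first coordinate, and pull it back to the maximal cover.

If inversion $J$ is an automorphism of $Q$, then $\tau$ acts on the first coordinate as conjugation by $J$. So $C_G(\tau)$ fixes the only fixed point $1$ of $J$. Comparing indices gives $C_G(\tau)=H$. □

## 3 Bol-loops of class two

For a group $G$ put $G_1=G$ and $G_{j+1}=[G_j,G]G_j^p$. As $p$ is odd, $L(G)=\bigoplus G_j/G_{j+1}$ is a graded Lie algebra over $\mathbb F_p[\pi]$ generated in degree one. The bracket is induced by commutators, and $\pi$ is induced by $p$-th powers and raises degrees by one.

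Let $F$ be the free group on $x_1,\dots,x_r$, and let $\mathcal F=\bigoplus\mathcal F_j$ be the free Lie algebra on $A=\mathbb F_p^r$. Lazard's theorem states that $L(F)=\mathbb F_p[\pi]\otimes\mathcal F$ [11]. We let $\tau$ invert every $x_i$, and write $V^{\pm}$ for the eigenspaces of $\tau$ on a vector space $V$. Put

$$w(r)=\dim\mathcal F_3=\frac{r^3-r}{3},\qquad D(r)=r+\binom r2+w(r)=\frac{r(r+1)(2r+1)}6,$$

with $w(r)=0$ for $r\le0$. In this section and the next, $s=n-r$.

Let $P=F/F_4F_2^p$. By Lazard's theorem its Frattini subgroup $W=P_2$ is elementary abelian of rank $D(r)$, and $W^+\cong\mathcal F_2$. The subgroup $W^-$ is central in $P$ and contains $\mathcal F_3$ with quotient $A$.

Every element of $GL(A)$ lifts to an automorphism of $P$ commuting with $\tau$. A lift of the identity multiplies the $x_i$ by elements of $W^-$, so it is trivial on $W$. Thus $GL(A)$ acts on $W$.

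Let $Y\le W$ have codimension $s$ and satisfy $YW^-=W$. The pair $P/(Y\cap W^-)$ has size $p^n=|P:Y|$. Also $P^-Y^g=P^-W^-Y^g=P$ for every $g\in P$. Hence $Q_Y=Q(P,Y)$ is a Bol-loop of order $p^n$. It has the central subloop $W/Y\cong\mathbb F_p^s$, with quotient $\mathbb F_p^r$.

**Lemma 3** *The loop $Q_Y$ determines $r$. For given $r$, two loops $Q_Y$ and $Q_{Y'}$ are isomorphic if and only if $Y$ and $Y'$ lie in one orbit of $GL(A)$.*

**Proof** The left translations of $Q_Y$ generate a quotient of $P$ by a subgroup of $W$. This group needs exactly $r$ generators.

An isomorphism $Q_{Y'}\to Q_Y$ carries the translations induced by the $x_i$ to translations induced by elements $y_i\in P^-$, and these elements generate $P$. The automorphism $x_i\mapsto y_i$ commutes with $\tau$ and maps the stabiliser $Y'$ onto $Y$. The converse is clear. □

**Proposition 2** *For large $n$ and $2n/3<r<9n/10$, the number of isomorphism classes of loops $Q_Y$ is*

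$$\big(1+O(p^{-cn^3})\big)\frac{p^{sD(r)}}{|GL_r(p)|\,|GL_s(p)|}.$$

**Proof** We first show that $g-\zeta$ has rank at least $\binom{r-2}2$ on $W\otimes\overline{\mathbb F}_p$ whenever $1\ne g\in GL(A)$ and $\zeta\in\overline{\mathbb F}_p$. A scalar $g$ acts by the different scalars $g^2$ on $W^+$ and $g^3$ on $\mathcal F_3$, so the claim holds for it.

Otherwise choose $x\in A$ and a hyperplane $A'$ containing $x$ but not $gx$. For $u\in\mathcal F_2(A'\cap g^{-1}A')$ we have

$$(g-\zeta)[u,x]\equiv[gu,gx]\pmod{\mathcal F_3(A')}.$$

The right side is injective in $u$, which proves the claim.

Now choose a linear map $\mu\colon W\to\mathbb F_p^s$ at random. The probability that $\mu(\mathcal F_3)\ne\mathbb F_p^s$ is at most $p^{s-w(r)}$. For $g\neq1$ and $h\in GL_s(p)$, the solutions of $\mu g=h\mu$ have codimension at least $s\binom{r-2}2$, as one sees by triangularising $h$ over $\overline{\mathbb F}_p$. There are at most $p^{n^2}$ choices of $(g,h)$.

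So all but a proportion $p^{-cn^3}$ of the maps $\mu$ have a kernel $Y$ as above with trivial stabiliser. Each $Y$ is the kernel of $|GL_s(p)|$ maps. The remaining orbits are negligible, since $|GL_r(p)|\le p^{n^2}$. Lemma 3 completes the proof. □

## 4 Bol-loops of order $p^n$

Let $G$ be a maximal pair of size $p^n$. It is a $p$-group by Remark 1. A minimal generating set of $r$ inverted elements gives an epimorphism $F\to G$. Put

$$L=L(G),\qquad \ell_j=\dim L_j^-,\qquad B=L_3^-/\pi L_2^-,\qquad b=\dim B.$$

Then $\ell_1=r$, $\ell_2=\dim\pi A$ and $\sum_{j\ge2}\ell_j=s$. The bracket gives a surjection $\beta\colon\mathcal F_3\to B$.

For any surjection $\beta\colon\mathcal F_3\to B$, let $\mathcal L$ be the quotient of $\mathcal F$ by the ideal generated by $\ker\beta$. Thus $\mathcal L_3=B$. Put $B_0=\{x\in B:[x,A]=0\text{ in }\mathcal L\}$, and call $k=\dim B/B_0$ the *defect* of $\beta$.

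We show that maps of positive defect are rare, and that this outweighs the additional groups they allow. Brackets are left-normed.

**Lemma 4** *Let $r,b\le n$.*

*(a) At most $p^{\,b\,w(r)-k\,w(r-k)+k^2r+O(n^2)}$ surjections $\mathcal F_3\to\mathbb F_p^b$ have defect $k$.*

*(b) If $\beta$ has defect $k$, there is a subspace $A_0\le A$ of dimension $m\le k+O(\log2n)$ such that the subalgebra generated by $A_0$ contains $\mathcal L_j$ for all $j\ge4$. If $k=0$, one can take $m=0$.*

**Proof** (a) There are $p^{O(n^2)}$ choices of $B_0$. Each map $\bar\beta\colon\mathcal F_3\to B/B_0$ has $p^{(b-k)w(r)}$ lifts to $B$, so it remains to count the maps $\bar\beta$.

Consider the functionals $x\mapsto\psi([x,a])$, where $\psi\in\mathcal L_4^*$ and $a$ is a standard basis vector of $A$. They span $(B/B_0)^*$. Choose a basis among them, given by $(\psi_i,a_i)$ for $1\le i\le k$. Record the following data:

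- the vectors $a_i$;
- the $k$ bilinear forms $\psi_i([\cdot,\cdot])$ on $B/B_0\times A$;
- the values of $\bar\beta$ on the basic commutators involving some $a_i$.

There are at most $r^kp^{k^2r+k(w(r)-w(r-k))}$ records. Expanding $[[x,y],[z,a]]$ in two ways gives

$$[x,y,z,a]=[x,y,a,z]-[z,a,x,y]+[z,a,y,x].$$

In every term on the right, the initial triple bracket involves $a$. Taking $a=a_i$ and applying $\psi_i$, we see that the record determines all coordinates of $\bar\beta([x,y,z])$.

(b) For $k=0$ we have $\mathcal L_4=0$. Otherwise let $\varphi$ be a non-zero functional on $B/B_0$, and regard $\varphi\bar\beta$ as a non-zero trilinear form. Draw $m$ random vectors of $A$ in succession. Wait first for an $x$ with $\varphi\bar\beta(x,\cdot,\cdot)\ne0$, then for a $y$ with $\varphi\bar\beta(x,y,\cdot)\ne0$, and then for a $z$ with $\varphi\bar\beta(x,y,z)\ne0$.

Each draw fails with conditional probability at most $1/p$. So the form vanishes on the span $A_0$ of the vectors with probability at most $m^2p^{2-m}$. For a suitable $m=k+O(\log2n)$ this is less than $p^{-k}$, and one choice of $A_0$ serves all $\varphi$.

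The subalgebra $S$ generated by this $A_0$ satisfies $S_3+B_0=\mathcal L_3$. The Jacobi identity gives $[A,S_j]\subseteq[\mathcal L_j,A_0]$. Since $B_0$ is central, induction yields

$$\mathcal L_{j+1}=[S_j,A]\subseteq[\mathcal L_j,A_0]=S_{j+1}\qquad(j\ge3).$$ □

**Lemma 5** *Fix $r$, $\ell_2$ and $\beta\colon\mathcal F_3\to\mathbb F_p^b$, and let $k,m$ be as in Lemma 4. The number of maximal pairs of size $p^n$ with these data is at most*

$$p^{\,(s-\ell_2-b)w(r)+\frac12m^2(s^2-k^2)+O(n^2)}.$$

**Proof** We encode a presentation of $G$. For each homogeneous $u\in L(F)^-$ fix an inverted word $\tilde u\in F$ with leading term $u$. One can take $v^{-1}v^\tau$, where $v$ has leading term $-u/2$.

Let $I$ be the kernel of $L(F)\to L$, and let $J(j)$ be the ideal generated by the spaces $I_i^-$ with $i<j$. By a rule depending only on $j$ and $J(j)$, choose a list $\mathcal U_j\subseteq L(F)_j^-$ which is a basis modulo $J(j)$. We let $\mathcal U_3$ consist of multiples of $\pi$, followed by the $w(r)$ basic commutators.

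Select greedily from each list a basis of $L_j^-$. Let $y_1,\dots,y_n$ be the corresponding words, in order of degree. Every inverted element $g\in G_j$ has the form

$$g=y_1^{e_1}\cdots y_n^{e_n}\,y_n^{e_n}\cdots y_1^{e_1},\qquad0\le e_i<p, \tag{2}$$

where only words of degree at least $j$ occur. Indeed, replacing $g$ by $y_i^{-e}gy_i^{-e}$ keeps it inverted and removes its leading coordinates one after another.

Record the selected members of the lists. For every $u\in\mathcal U_j$ with $j\ge2$, record also an expression (2) for $\tilde u$. Degree by degree, the record determines $I_j^-$ and hence the next list.

Let $R$ be the normal subgroup of $F$ generated by the recorded relations. It is $\tau$-invariant, because both sides of each relation are inverted. The leading terms of the relations generate an ideal containing $I^-$. So for large $i$ the pair $F/RF_i$ has size at most $p^n$ and maps onto $G$. By maximality it equals $G$. Thus the record determines $G$.

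We now bound the lengths of the lists. Put $\widetilde L=L(F)/J(j)$. Then $\widetilde L_i^-=L_i^-$ for $i<j$, so $(\pi\widetilde L)_j^-$ has dimension at most $\ell_{j-1}$. The algebra $\widetilde L/\pi\widetilde L$ has inverted elements only in odd degrees. For $j\ge5$ it is a quotient of $\mathcal L$. By Lemma 4(b), its component of degree $j$ arises from that of degree $j-2$ by bracketing twice with $A_0$. Therefore

$$|\mathcal U_2|\le\ell_1,\quad|\mathcal U_3|\le\ell_2+w(r),\quad|\mathcal U_4|\le\ell_3,\quad|\mathcal U_j|\le\ell_{j-1}+m^2\ell_{j-2}\quad(j\ge5).$$

In particular only degrees $O(n)$ occur. The numbers $\ell_j$, the selected members, and the resulting basis of $B=\mathbb F_p^b$ can be chosen in $p^{O(n^2)}$ ways.

A member of $\mathcal U_j$ has at most $p^{\ell_j+\ell_{j+1}+\cdots}$ possible expressions (2). For each basic commutator in $\mathcal U_3$, the map $\beta$ prescribes $b$ of the $s-\ell_2$ exponents. The total number of free exponents is thus at most

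$$n^2+(s-\ell_2-b)w(r)+m^2\sum_{2\le i<j}\ell_i\ell_j.$$

The last sum is at most $(s^2-k^2)/2$, because $\ell_3\ge k$. □

By Lemmas 4 and 5, the number of maximal pairs with given $r,\ell_2,k$ is at most $p^e$, where

$$e=(s-\ell_2)w(r)-k\,w(r-k)+\tfrac12\min(k,r)^2(s^2-k^2)+O(n^2+kn^2\log^22n). \tag{3}$$

**Proposition 3** *For large $n$ we have*

$$e\le\Big(\frac9{256}-c\Big)n^4\quad\text{unless }\ \frac{2n}3<r<\frac{9n}{10}, \tag{4}$$

$$e\le s\,w(r)-c(\ell_2+k)n^3+O(n^2)\quad\text{if }\ r>\frac{2n}3. \tag{5}$$

*For every $n$ there are at most $p^{\frac9{256}n^4+O(n^2)}$ maximal pairs of size $p^n$.*

**Proof** Let $r>2n/3$. Then $r-k\ge r-s>n/3>s$. Hence

$$\tfrac12k^2(s^2-k^2)\le\frac{ks^3}{3\sqrt3}\le\frac{k(r-k)^3}5.$$

Since $k\,w(r-k)=k(r-k)^3/3+O(kn)$, we obtain (5). For $r\ge9n/10$ we have $s\,w(r)\le0.0243\,n^4$, which gives (4) in this range.

Let $x=r/n\le2/3$. Then $e\le(h(x)+o(1))n^4$, where

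$$h(x)=\frac{(1-x)x^3}3+\min\Big\{\frac{x^2(1-x)^2}2,\ \frac{(1-x)^4}8\Big\}.$$

On $[0,1/3]$ the first alternative applies, and $h$ is increasing. On $[1/3,2/3]$ the second applies, and $h''=\frac32-x-\frac52x^2$. So $h$ is convex on $[1/3,3/5]$. On $[3/5,2/3]$ we have

$$h'=x^2\big(1-\tfrac43x\big)-\tfrac12(1-x)^3\ge\tfrac1{25}-\tfrac4{125}>0.$$

Hence $h\le\max\{h(1/3),h(2/3)\}=67/1944<9/256$, which proves (4).

Finally $s\,w(r)\le9n^4/256$ always holds. For bounded $n$ the last assertion follows directly from (3). □

**Theorem 1** *There are absolute constants $n_0$ and $c>0$ such that (1) holds for all odd primes $p$ and all $n\ge n_0$. In particular*

$$\mathrm{Bol}(p^n)=p^{\frac9{256}n^4+\frac9{128}n^3+O(n^2)}.$$

*All but a proportion $O(p^{-cn^3})$ of these loops are loops $Q_Y$, and so are central extensions of one elementary abelian group by another.*

**Proof** Since $D(r)=\frac13(r+\frac12)^3+O(r)$, the maximum of $sD(r)$ is $\frac9{256}n^4+\frac9{128}n^3+O(n^2)$. The denominators in (1) are $p^{O(n^2)}$, and the terms outside $2n/3<r<9n/10$ are negligible.

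By Lemma 3 and Propositions 1 and 2, it suffices to show that at most $p^{\max sD(r)-cn^3}$ choices of $(G,H)$ give a loop other than a $Q_Y$ with $r$ in this range.

A $p$-group $X$ has fewer than $|X/\Phi(X)|$ maximal subgroups. By Lemma 1, $G$ therefore has at most $|G|^n=p^{O(n^3)}$ subgroups of index $p^n$. By (4) and (5) we may assume that $2n/3<r<9n/10$ and that $\ell_2+k$ is bounded by an absolute constant.

*Counting the subgroups.* Let $A_1$ be spanned by $A_0$ and a complement of the kernel of $\pi\colon A\to L_2$. Then $\dim A_1=O(\log n)$. Let $S$ be the $\mathbb F_p[\pi]$-subalgebra of $L$ generated by $A_1$.

The operator $\pi$ kills every bracket involving an element of that kernel, so $\pi L\subseteq S$. As $L/\pi L$ is a quotient of $\mathcal L$, Lemma 4(b) gives $L_j\subseteq S$ for $j\ge4$. Consequently $L^+=[A,A]+S^+$. Since $S^+=[S^-,A_1]$, we obtain

$$\log_p|G|\le\dim[A,A]+O(n\log n).$$

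Let $V=HG_2/G_2\le A$ have dimension $v$. Then $H$ has index $p^{s+v}$ in $HG_2$. Every subgroup $X$ between them satisfies

$$\dim X/\Phi(X)\le\log_p|G|-\dim[V,V]\le\binom r2-\binom v2+O(n\log n).$$

So the number of subgroups $H$ with a given $v$ is at most

$$p^{\frac12(s+v)(r^2-v^2)+O(n^2\log n)}. \tag{6}$$

*The case $\ell_2+k\ge1$.* Here (3) gives $e\le s\,w(r)-r^3/3+o(n^3)$. Since $v(r^2-v^2)/2\le r^3/5$, the exponent in (6) is at most $sr^2/2+r^3/5+o(n^3)$. The sum is at most $sD(r)-\frac2{15}r^3+o(n^3)$, as required.

*The case $\ell_2=k=0$.* Here $\pi L=0$ and $L_4=0$. So $G$ is a quotient of $P$, and $B=G_3$ is a central inverted subgroup of order $p^s$. Since $G^-$ is a transversal of $H$, we have $H\cap B=1$. If $v=0$, then $HB=G_2$, and the loop is $Q_Y$ for the preimage $Y$ of $H$ in $P$.

Suppose $v\ge1$. The group $H\cap G_2$ embeds in $L_2$ with codimension $v$, and $[H\cap G_2,H]\le H\cap B=1$. Thus $\beta$ vanishes on $[T,V]$ for some $T\le\mathcal F_2$ of codimension $v$. There are $p^{O(vn^2)}$ choices of $T$ and $V$.

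Take $V_0\le V$ of dimension $v_0=\lceil v/2\rceil$ and a complement $A'$ of $V_0$ in $A$. The bracket embeds $\mathcal F_2(A')\otimes V_0$ in $\mathcal F_3$. Therefore

$$\dim[T,V]\ge v_0\Big(\binom{r-v_0}2-v\Big)\ge cvn^2.$$

As $s>n/10$, at most $p^{s\,w(r)-cvn^3}$ maps $\beta$ are possible. By Lemma 5 each belongs to at most $p^{O(n^2)}$ pairs. Multiplying by (6) gives at most $p^{sD(r)-cn^3}$ loops. □

Bruck-loops of odd order correspond bijectively to finite involutory latin quandles [16], so the following result counts these quandles as well.

**Corollary 1** *For all odd primes $p$ and large $n$,*

$$\mathrm{Bruck}(p^n)=\big(2+O(p^{-cn^2})\big)\sum_{r+s=n}\frac{p^{\,s(r^3+2r)/3}}{|GL_r(p)|\,|GL_s(p)|}=p^{\frac9{256}n^4+O(n^2)}.$$

**Proof** We may take $H=C_G(\tau)$. By Proposition 3 only the pairs with $\ell_2=k=0$ and $2n/3<r<9n/10$ matter. They give loops $Q_Y$ with $Y\supseteq W^+$. Conversely, $\tau$ preserves every such $Y$ and induces inversion on $Q_Y$, so $Q_Y$ is a Bruck-loop.

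We therefore repeat the proof of Proposition 2 on $W^-$, which has dimension $(r^3+2r)/3$. Nothing changes for non-scalar $g$. The scalars $\pm1$ fix every subspace, which accounts for the factor 2.

A scalar $\zeta\ne\pm1$ acts as $\zeta^3\neq\zeta$ on $\mathcal F_3$ and as $\zeta$ on a complement of dimension $r$. If it fixes $\ker\mu$ and $\mu$ is surjective on $\mathcal F_3$, then $\mu$ vanishes on this complement. That has probability $p^{-rs}$. □

## 5 Bol-loops of arbitrary odd order

We show that the Sylow subgroups leave few possibilities for a maximal pair. In Lemmas 6–9, $G$ is a pair of size $N$ and $\Omega=\Omega(N)$. For the Hochschild–Serre spectral sequence and the five-term sequence we refer to [1].

**Lemma 6** *Let $M$ be an irreducible $\mathbb F_pE$-module on which $G$ acts non-trivially, and let $f$ be its dimension over its endomorphism field. Then $\dim M^{\pm}\ge\frac13\dim M$, and $G/C_G(M)$ is generated by $O(f)$ inverted elements.*

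**Proof** We may assume that $E$ is faithful. Let $V$ be an irreducible constituent of $M\otimes\overline{\mathbb F}_p$. It is faithful and has dimension $f$. A layer $U$ has order prime to $p$, because $E$ has no non-trivial normal $p$-subgroup.

Suppose that $U$ is non-abelian, and take $1\ne x\in U^-$. Then $x\notin Z(U)=U\cap Z(E)$, so some commutator $[x,y]$ is a scalar $\zeta\ne1$ of odd order. The eigenspaces of $x$ for $1,\zeta,\zeta^2$ have equal dimension. Hence $\dim C_V(x)\le f/3$, and $\tau$ exchanges the other eigenspaces in pairs.

Suppose that $U$ is abelian. It is not scalar, and $E$ permutes its weight spaces transitively. If $\tau$ fixes one of them, with stabiliser $X\langle\tau\rangle$ where $X<G$, then it fixes a proportion $\kappa(X)/\kappa(G)\le1/3$ of them.

In both cases $\dim V^\pm\ge f/3$.

By the Fong–Swan theorem, $V$ lifts to a faithful complex representation. Dornhoff [3] proved that a finite solvable subgroup of $GL_f(\mathbb C)$ has an abelian normal subgroup of index $2^{O(f)}$. Its intersection $Y$ with $G$ has rank at most $f$. Generators of $Y^-$, together with lifts of $O(f)$ inverted generators of $G/Y$, generate a subgroup of size $\kappa(G)$, which is $G$. □

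In particular, every non-central chief factor $M$ of $E$ within $G$ satisfies

$$|M|\le\kappa(M)^3. \tag{7}$$

**Lemma 7** *Let $X\le G$ be normal in $E$, and let $G/X$ be generated by $j$ inverted elements. Then $|X:[X,\tau]|$ divides $N^{2j+3}$.*

**Proof** Put $T=[X,\tau]$, and lift the generators to $x_1,\dots,x_j\in G^-$. The subgroup $\langle T,x_1,\dots,x_j\rangle$ has size $N$, so it is $G$. If $T=1$, Lemma 1(b) applies.

Otherwise choose a layer $U\le X$. The group $U/U'$ is generated by $[U/U',T\langle\tau\rangle]$ and the $j$ groups $[U/U',x_i\tau]$, each of order $\kappa(U)$. Since $[U,T\langle\tau\rangle]\le T$, the index $|U:U\cap T|$ divides $|U'|\kappa(U)^j$. By Lemma 1 and (7), it divides $\kappa(U)^{j+3}$. Now apply induction to $G/U$. □

**Lemma 8** *If $M$ is as in Lemma 6, then $\dim H^2(E,M)=O(\Omega^2\dim M)$.*

**Proof** Put $X=C_G(M)$ and $\Gamma=E/X$. We bound the three terms of the Hochschild–Serre spectral sequence.

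A minimal normal subgroup of $\Gamma$ is a $p'$-group without non-zero fixed points in $M$. Hence $H^i(\Gamma,M)=0$ for all $i$.

The module $\operatorname{Hom}(X,M)$ is filtered by modules $\operatorname{Hom}(V,M)$, where $V$ runs over some chief factors of $E$. The central factors contribute nothing to $H^1(\Gamma,\operatorname{Hom}(X,M))$, by the preceding paragraph. The others have total dimension at most $3\Omega$, by (7). Since $\Gamma$ has $\Omega+1$ generators, this term has dimension $O(\Omega^2\dim M)$.

The last term is $\operatorname{Hom}_\Gamma(M^*,H^2(X,\mathbb F_p))$. Put

$$h=\dim H^2(X,\mathbb F_p)^+=\dim H^2(X\langle\tau\rangle,\mathbb F_p).$$

By Lemma 6, the module $M^*$ occurs at most $3h/\dim M$ times in the socle of $H^2(X,\mathbb F_p)$. So the last term has dimension at most $3h/f$.

Put $T=[X,\tau]$. The group $T\langle\tau\rangle$ is normal in $X\langle\tau\rangle$ and has no quotient of order $p$. Therefore

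$$h\le\dim H^2(T\langle\tau\rangle,\mathbb F_p)+\dim H^2(X/T,\mathbb F_p).$$

The first summand is $O(\Omega^2)$ by Lemma 2(c). By Lemmas 6 and 7, a Sylow $p$-subgroup of $X/T$ has order $p^a$ with $a=O(f\Omega)$. It has a presentation with $a(a+1)/2$ relations, and this number bounds the second summand. Hence $3h/f=O(f\Omega^2)$, and $f\le\dim M$. □

Let $\mathrm{sgn}$ be the module $\mathbb F_p$ on which $G$ acts trivially and $\tau$ acts as $-1$.

**Lemma 9** *Let $S$ be a $\tau$-invariant Sylow $p$-subgroup of $G$, and put $T=[S,\tau]$. The kernel of the restriction $H^2(E,\mathrm{sgn})\to H^2(T\langle\tau\rangle,\mathrm{sgn})$ has dimension at most $3\Omega^2$.*

**Proof** Let $Y_1/Y_2$ be a central chief $p$-factor of $E$, and work modulo $Y_2$. The factor lies in $G'$, because $\tau$ inverts $G/G'$. By transfer, $Z(G)\cap G'\cap S\le S'$. Such factors therefore contribute no generators to $S$. By (7), $S$ has at most $3\Omega$ generators.

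Restriction to $S\langle\tau\rangle$ is injective. Its normal subgroup $T\langle\tau\rangle$ has no non-zero fixed points in $\mathrm{sgn}$. By the spectral sequence, the dimension of the kernel is at most that of $H^1(S/T,H^1(T\langle\tau\rangle,\mathrm{sgn}))$. The coefficient module has dimension at most $\Omega$, because $T$ has $\Omega$ generators. □

**Theorem 2** *For every odd $N=\prod p^{n_p}$,*

$$\log\mathrm{Bol}(N)=\frac9{256}\sum_pn_p^4\log p+O\big(\Omega(N)^2\log N\big).$$

*The same estimate holds for $\log\mathrm{Bruck}(N)$.*

**Proof** For the lower bounds, take direct products of Bruck-loops of the orders $p^{n_p}$ and apply Corollary 1. Each factor is recovered as the set of elements of $p$-power order. Bounded exponents $n_p$ are absorbed by the error term.

Put $d=\Omega(N)$. By Wall's theorem [19], a finite solvable group has fewer maximal subgroups than elements. So a pair $G$ of size $N$ has at most $|G|^{d}=N^{O(d^2)}$ subgroups of index $N$. By Proposition 1 it remains to count the maximal pairs of size $N$.

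For each $p$ choose a $\tau$-invariant Sylow subgroup $S_p$ of $G$ and $n_p$ inverted generators of $T_p=[S_p,\tau]$. These $d$ elements generate a subgroup of size $N$, which is $G$. They define an epimorphism from a free group $F$ of rank $d$ whose generators are inverted by $\tau$. Let $F^{(p)}$ be the free factor belonging to $p$.

By Lemma 2(b) there is a chain $F=R_0>R_1>\dots>R_l$ with $l\le d$ and $F/R_l=G$ such that each $F/R_i$ is a maximal pair with layer $R_{i-1}/R_i$. Let $\theta_i\colon R_{i-1}\to M_i$ be the map onto the chief factor of this layer. Then $F/R_i$ is the maximal cover of $F/\ker\theta_i$. Inverted generators lift uniquely to a cover, so $\theta_i$ determines $R_i$. By (7), $\prod|M_i|\le N^3$.

First record the maximal covers $\widehat T_p$ of the pairs $T_p$. By Proposition 3 there are at most

$$\prod_pp^{\frac9{256}n_p^4+O(n_p^2)} \tag{8}$$

possibilities. Next record the orders $|M_i|$ and the lifted generators of each $\widehat T_p$. For every $i$, record also the set of inverted elements of $\widehat T_p$ which become trivial in $F/R_i$. Each such set is determined by $n_p$ of its elements, so these data contribute a factor $N^{O(d^2)}$. We now know which inverted words of $F^{(p)}$ lie in $R_i$.

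Suppose $R_{i-1}$ has been determined, and put $\overline E=(F/R_{i-1})\langle\tau\rangle$. The module $M=M_i$ is given by $d+1$ matrices of degree at most $3d$, so there are $|M|^{O(d^2)}$ choices for it. In the five-term sequence, the map

$$\operatorname{Hom}_{F\langle\tau\rangle}(R_{i-1},M)\longrightarrow H^2(\overline E,M)$$

has a kernel of order at most $|M|^{d+1}$. If $M\ne\mathrm{sgn}$, Lemma 8 therefore leaves $|M|^{O(d^2)}$ choices for $\theta_i$.

Let $M=\mathrm{sgn}$ in characteristic $p$. For $u\in R_{i-1}\cap F^{(p)}$ we have $\theta_i(u^{-1}u^\tau)=-2\theta_i(u)$. Since $u^{-1}u^\tau$ is inverted and $\ker\theta_i/R_i$ is fixed by $\tau$, we have $\theta_i(u)=0$ exactly when $u^{-1}u^\tau\in R_i$. So the record determines the restriction of $\theta_i$ to $R_{i-1}\cap F^{(p)}$ up to a scalar.

If two homomorphisms have the same restriction, the cohomology class of their difference vanishes on the image of $T_p\langle\tau\rangle$ in $\overline E$. By Lemma 9 there are again at most $|M|^{O(d^2)}$ choices for $\theta_i$.

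Multiplying over all $i$, we find that the number of maximal pairs is at most $N^{O(d^2)}$ times (8). □

The error term in Theorem 2 may exceed the main term when all exponents $n_p$ are small. However, since $n_p\le\Omega(N)\le\log_3N$, the theorem always gives the following upper bound.

**Corollary 2** *For every odd $N>1$,*

$$\log_3\mathrm{Bol}(N)\le\frac9{256}(\log_3N)^4+O(\log^3N),$$

*and the powers of 3 show that the constant $9/256$ is best possible. For a fixed odd prime $p$ and a fixed odd $m$, the quotient $\log_p\mathrm{Bol}(m\cdot p^n)/n^4$ tends to $9/256$ as $n\to\infty$.*

## References

[1] Brown, K. S.: Cohomology of Groups. *Springer, New York*, 1982.

[2] Burn, R. P.: *Finite Bol loops.* Math. Proc. Camb. Philos. Soc. **84** (1978), 377–385.

[3] Dornhoff, L.: *Jordan's theorem for solvable groups.* Proc. Am. Math. Soc. **24** (1970), 533–537.

[4] Foguel, T., Kinyon, M. K., Phillips, J. D.: *On twisted subgroups and Bol loops of odd order.* Rocky Mountain J. Math. **36** (2006), 183–212.

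[5] Glauberman, G.: *On loops of odd order.* J. Algebra **1** (1964), 374–396.

[6] Glauberman, G.: *Central elements in core-free groups.* J. Algebra **4** (1966), 403–420.

[7] Gorenstein, D.: Finite Groups. *Harper and Row, New York*, 1968.

[8] Grishkov, A., Kinyon, M., Vojtěchovský, P.: *Bol loops of order 27.* arXiv:2504.14646.

[9] Higman, G.: *Enumerating p-groups I: Inequalities.* Proc. London Math. Soc. (3) **10** (1960), 24–30.

[10] Kinyon, M., Nagy, G. P., Vojtěchovský, P.: *Bol loops and Bruck loops of order pq.* J. Algebra **473** (2017), 481–512.

[11] Lazard, M.: *Groupes analytiques p-adiques.* Publ. Math. IHÉS **26** (1965), 5–219.

[12] Li, Y., Qiao, Y.: *From almost tight p-group enumeration to 2-group domination among finite groups.* arXiv:2610.14509.

[13] Nagy, G. P.: *A class of simple proper Bol loops.* Manuscripta Math. **127** (2008), 81–88.

[14] Pyber, L.: *Enumerating finite groups of given order.* Ann. of Math. **137** (1993), 203–220.

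[15] Sims, C. C.: *Enumerating p-groups.* Proc. London Math. Soc. (3) **15** (1965), 151–166.

[16] Stuhl, I., Vojtěchovský, P.: *Enumeration of involutory latin quandles, Bruck loops and commutative automorphic loops of odd prime power order.* arXiv:1911.05005.

[17] Su, N., Xia, B.: *Almost all finite groups are 2-groups of class two.* arXiv:2610.11092.

[18] Wagner, D., Wopperer, S.: *Bol-loops of order $3\cdot2^n$.* Acta Univ. Palacki. Olomuc., Fac. rer. nat., Math. **46** (2007), 85–88.

[19] Wall, G. E.: *Some applications of the Eulerian functions of a finite group.* J. Austral. Math. Soc. **2** (1961), 35–59.
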